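# Sharp Bounds for Subgroups Defined by Both Potential Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaji and Cao (2023) bound the average treatment effect and the proportion of winners in subgroups defined by the control outcome. Many subgroups of interest depend on both potential outcomes, such as the poor who gain, the responders on an intermediate outcome, and the chronically poor. Even their size is unidentified. We derive an explicit formula for the sharp bounds on the treatment effect in every *nested* subgroup, a class that contains all of these. The underlying distribution bounds are uniformly sharp, and nested subgroups are exactly those for which this always holds. We also obtain sharp bounds on the proportion of winners under monotone definitions of poverty and under arbitrary distributional weights. No assumption is made on the dependence between the potential outcomes.

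## 1 Introduction

The people a program is meant to reach are often described by what would happen to them both with and without it. A microfinance lender may ask how much is gained by the poor households that gain at all. The evaluator of a welfare reform may ask what happens to the health of those whom the reform induces to work more. A government may care most about those who would be poor in either state.

Let $Y_0$ and $Y_1$ be the control and treated outcomes and $S$ a subgroup. We study the *subgroup treatment effect (STE)* and the *subgroup proportion of winners (SPW)*,
$$
\mathbb E[Y_1-Y_0\mid S]\qquad\text{and}\qquad P(Y_1>Y_0\mid S).
$$
Kaji and Cao (2023, Theorems 1 and 3) found the sharp bounds for $S=\{a<U<b\}$, where $U$ is the rank of $Y_0$. The size and the control distribution of that subgroup are known, and any part of the treated distribution with the right mass can be assigned to it. All three facts can fail when membership depends on both states.

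This paper solves the STE problem for all nested subgroups. These include every event $\{Z_0<Z_1\}$, where $Z_0$ is any function of the control outcomes and $Z_1$ any function of the treated outcomes. Outcomes may be vectors, and their distributions are arbitrary. There are four results.

- Theorem 1 gives the sharp STE bounds. Its formula contains both the STE and the SPW bounds of Kaji and Cao.
- Theorem 2 shows that the bounds on the distributional effect can be approached at all outcome levels at once, and that this property characterizes nested subgroups.
- Theorem 3 gives the sharp SPW bounds when poverty is defined by any continuous nondecreasing function of $(Y_0,Y_1)$.
- Theorem 4 returns to subgroups defined by $U$ and strengthens pointwise sharpness of the SPW bounds to a description of the joint identified set.

The analysis belongs to the literature on treatment effect distributions with fixed marginals (Heckman, Smith, and Clements, 1997; Fan and Park, 2010; Tetenov, 2012), surveyed by Galichon and Henry (2026). The bounds on the *size* of $\{Z_0<Z_1\}$ are due to Makarov (1981) and Rüschendorf (1982), and Zhang and Richardson (2024) clarify the role of atoms. Ji, Lei, and Spector (2023) and Ober-Reynolds (2023) express bounds for broad classes of parameters as optimal transport problems and compute them numerically. We solve the transport problem explicitly for a class of discontinuous payoffs that are in general neither submodular nor supermodular.

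Our subgroups are unions of principal strata in the sense of Frangakis and Rubin (2002). With a binary intermediate outcome, sharp bounds follow by trimming each arm (Horowitz and Manski, 1995; Zhang and Rubin, 2003; Imai, 2008; Lee, 2009). For general nested subgroups, separate trimming can be far from sharp, as Section 3.3.2 shows. To our knowledge, explicit sharp bounds were not previously available for them. The exchange argument in our proof is the one behind the greedy algorithm for polymatroids (Edmonds, 1970; Frank and Tardos, 1988). What makes it applicable is that the restrictions from members and from nonmembers form a single chain.

Section 2 gives motivating examples, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Motivating Examples

### 2.1 Subgroup Treatment Effects

**Example 1** (Gains of the winners). A positive effect on the poor may consist of many small gains or a few large ones. The quantity
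$$
\mathbb E[Y_1-Y_0\mid Y_0<c,\ Y_1>Y_0]
$$
distinguishes the two. Existing results bound the total gain and the number of winners separately. The two extremes need not occur under the same joint distribution, so their ratio need not be sharp.

**Example 2** (Responders). Let $Z_d$ be hours worked and $Y_d$ health under treatment status $d$. Then
$$
\mathbb E[Y_1-Y_0\mid Z_1>Z_0]
$$
is the effect of a reform on the health of those who work more because of it. An experiment identifies the laws of $(Y_0,Z_0)$ and $(Y_1,Z_1)$, and we use nothing else.

### 2.2 Subgroup Proportions of Winners

**Example 3** (Poverty in both states). A treatment that merely reshuffles ranks looks beneficial for $\{Y_0<c\}$ because of regression to the mean. Following an idea of Oldham (1962), one may instead consider
$$
P(Y_1>Y_0\mid Y_0+Y_1<2c).
$$
The chronically poor, $\max\{Y_0,Y_1\}<c$, and the ever poor, $\min\{Y_0,Y_1\}<c$, raise the same question.

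**Example 4** (Distributional weights). A planner may count winners with weights that depend on rank, as in $\mathbb E[w(U)\mathbf 1\{Y_1>Y_0\}]$. Signed weights give the difference in SPW between the poor and the rich. Bounds for one subgroup at a time do not say which values are jointly possible.

## 3 Main Results

### 3.1 Setting

For $d=0,1$, let $X_d$ collect an individual's outcomes under status $d$. It takes values in a standard Borel space $\mathcal X_d$, and its law $P_d$ is identified. A *joint distribution* is any law of $(X_0,X_1)$ with these marginals. A bound is *sharp* if it equals the infimum or supremum over joint distributions.

The outcome of interest $Y_d$ is a real measurable function of $X_d$, with cdf $F_d$ and quantile function $Q_d$. The function may differ between the arms. The setting of Kaji and Cao is $X_0=U$, $Y_0=Q_0(U)$, and $X_1=Y_1$, with $U$ uniform on $(0,1)$. We write $[x]_+=\max\{x,0\}$.

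### 3.2 Definition of the Subgroup

A subgroup is a measurable set $S\subset\mathcal X_0\times\mathcal X_1$, which we identify with the event $(X_0,X_1)\in S$. It is *nested* if
$$
(x,y)\in S\ \text{ and }\ (x',y')\in S\quad\Longrightarrow\quad (x,y')\in S\ \text{ or }\ (x',y)\in S.
$$
Equivalently, its sections in either coordinate are totally ordered by inclusion. Such sets are known as Ferrers relations (Riguet, 1951). The class is closed under complements and under intersection with product sets. It contains the subgroups in Examples 1–3.

We call real functions $Z_0$ of $X_0$ and $Z_1$ of $X_1$ *indices* for $S$ if, after a $P_d$-null set is deleted from each $\mathcal X_d$,
$$
\{Z_0<Z_1\}\subset S\subset\{Z_0\le Z_1\},\tag{1}
$$
and $S$ contains no tie $Z_0=Z_1=z$ at a common atom $z$ of the two laws. Other ties may be resolved in any measurable way.

A subgroup of the form $\{Z_0<Z_1\}$ comes with its indices. Lemma 1 in the appendix constructs indices for every nested subgroup. The sharp bounds on $P(S)$ are then the Makarov bounds
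$$
\underline s(S)=\sup_z\{P(Z_0\le z)-P(Z_1\le z)\},\qquad
\overline s(S)=\inf_z\{P(Z_0<z)+P(Z_1>z)\}.\tag{2}
$$
They are also the case $Y_0=0$, $Y_1=1$, $t=0$ of Theorem 2 below.

### 3.3 Subgroup Treatment Effects

#### 3.3.1 Statement

For real $t$ and $\tau$, define
$$
\begin{aligned}
\overline D_\tau(t)=\inf_z\min\big\{&P(Y_0\le t-\tau,\,Z_0<z)+P(Y_1>t,\,Z_1>z),\\
&1-P(Y_0>t-\tau,\,Z_0\le z)-P(Y_1\le t,\,Z_1>z)\big\},
\end{aligned}\tag{3}
$$
$$
\begin{aligned}
\underline D_\tau(t)=\sup_z\max\big\{&P(Y_0\le t-\tau,\,Z_0\le z)+P(Y_1>t,\,Z_1>z)-1,\\
&-P(Y_0>t-\tau,\,Z_0<z)-P(Y_1\le t,\,Z_1>z)\big\}.
\end{aligned}\tag{4}
$$
Each probability involves only one arm and is therefore identified. Let
$$
\overline M(\tau)=\int_{\mathbb R}\overline D_\tau(t)\,dt,\qquad
\underline M(\tau)=\int_{\mathbb R}\underline D_\tau(t)\,dt.
$$

**Theorem 1** (Bounds on subgroup treatment effects). *Let $S$ be nested, with indices $Z_0,Z_1$, and let $Y_0,Y_1$ be integrable. For every $\tau$,*
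$$
\underline M(\tau)\le\mathbb E[(Y_1-Y_0-\tau)\mathbf 1_S]\le\overline M(\tau),\tag{5}
$$
*and both bounds are sharp. Whenever $P(S)>0$,*
$$
\inf\{\tau:\underline M(\tau)<0\}\le\mathbb E[Y_1-Y_0\mid S]\le\sup\{\tau:\overline M(\tau)>0\}.\tag{6}
$$
*These bounds are also sharp, and every value strictly between them is attained. If $\underline s(S)>0$, they are the unique zeros of $\underline M$ and $\overline M$.*

To interpret (3), take $\tau=0$ and $S=\{Z_0<Z_1\}$. The total effect on the subgroup is the integral over $t$ of the net mass of members who cross level $t$ upward. Every member has $Z_0<z$ or $Z_1>z$, so the first expression in (3) limits the mass of members who move up. The second expression equals
$$
F_0(t-\tau)-F_1(t)+P(Y_0>t-\tau,\,Z_0>z)+P(Y_1\le t,\,Z_1\le z).\tag{7}
$$
This is the net upward movement in the population plus a limit on the mass of nonmembers who move down. The content of the theorem is that these two restrictions are the only ones, and that different levels $t$ never conflict.

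The bounds of Kaji and Cao arise as special cases.

- For $S=\{a<U<b\}$, take $Z_1=0$, with $Z_0=-1$ on $S$ and $Z_0=1$ elsewhere. With $m=b-a$ and $G(t)=P(Y_0\le t,S)$, we get
$$
\underline D_0=G-\min\{F_1,m\},\qquad \overline D_0=G-[F_1-1+m]_+.
$$
Integrating and dividing by $m$ gives the bounds of their Theorem 1.
- For $S=\{Y_0<Y_1\}$, using $-\mathbf 1\{a<U<b\}$ and $0$ as the outcomes in (5) gives the winner bounds of their Theorem 3. Negating the indices gives the loser bounds.
- For $S=\{a<U<b,\ Y_0+\tau<Y_1\}$, (5) is their Theorem 2 for the welfare function $[x-\tau]_+$.

For the subgroup of all winners, with continuous marginals and $\tau\ge0$, (4) gives
$$
\underline M(\tau)=\mathbb E[Y_1-Y_0]-\tau+\int\max_{t-\tau\le z\le t}[F_1(z)-F_0(z)]_+\,dt.
$$
The sharp lower bound on the winners' average gain is the point at which this function turns negative.

Theorem 1 also supports a sensitivity analysis in the size of the subgroup. If $P(S)=s$ with $\underline s(S)<s<\overline s(S)$, the sharp STE bounds are
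$$
\sup_\tau\{\tau+\underline M(\tau)/s\}\qquad\text{and}\qquad\inf_\tau\{\tau+\overline M(\tau)/s\}.\tag{8}
$$

For $S=\{Z_0<Z_1\}$ with known index functions, (3) and (4) can be estimated by plugging in the empirical distributions. Uniformly in $(t,\tau)$, the error is at most the sum, over the two arms, of the largest error in a quadrant probability. It is thus $O_p(n^{-1/2})$ with $n$ independent observations per arm, whatever the dimension of $X_d$.

#### 3.3.2 Uniform Distribution Example

Let $Y_0\sim U(0,1)$, $Y_1\sim U(\delta,1+\delta)$, and $S=\{Y_0+Y_1<1+\delta+k\}$ with $0<k<1$. By (2), the size of $S$ lies between $k$ and $1$. Trimming each arm to its best or worst fraction $k$ bounds the STE by $\delta\pm(1-k)$.

For the sharp bounds, shift $Y_1$ so that $\delta=0$, and take $Z_0=Y_0$ and $Z_1=1+k-Y_1$. Everyone is a member when $Y_1=1-Y_0$, so the first expression in (3) is at least $\min\{F_0(t-\tau),1-F_1(t)\}$. The second expression tends to these two values as $z\to\pm\infty$. Only the second therefore matters.

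For $0\le\tau\le1-k$, the sum of the last two terms of (7) has infimum $[\min\{t-k,\,1+\tau-t\}]_+$ over $z$. Hence
$$
\overline M(\tau)=-\tau+\tfrac14(1-k+\tau)^2,
$$
which vanishes at $\tau=(1-\sqrt k)^2$. By symmetry, the sharp bounds are
$$
\delta\pm(1-\sqrt k)^2.
$$
With $\delta=1/2$ and $k=1/4$, trimming gives $[-1/4,\,5/4]$. Theorem 1 gives $[1/4,\,3/4]$ and identifies the sign of the effect. The ratio of the sharp width to the trimming width tends to zero as $k\to1$.

#### 3.3.3 Distribution Bounds

Behind Theorem 1 is a statement about the whole distributional effect,
$$
D(t)=P(Y_0\le t,\,S)-P(Y_1\le t,\,S).
$$
This is the subgroup's contribution to the fall in the poverty rate when the poverty line is $t$.

**Theorem 2** (Uniform sharpness characterizes nested subgroups).

*(i) If $S$ is nested, then $\underline D_0\le D\le\overline D_0$. For each of the two bounds and each $\varepsilon>0$, there is a joint distribution under which $D$ is within $\varepsilon$ of that bound at every $t$.*

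*(ii) If $S$ is not nested, there are marginals and bounded outcomes for which every joint distribution misses the pointwise sharp upper bound on $D$ by at least $1/4$ at some $t$. The integral of that bound then strictly exceeds the sharp upper bound on $\mathbb E[(Y_1-Y_0)\mathbf 1_S]$.*

Thus the method of bounding level by level works for nested subgroups and for no larger class. Part (i) contrasts with the Makarov bounds on the cdf of $Y_1-Y_0$, which are generally sharp only pointwise (Firpo and Ridder, 2019).

### 3.4 Subgroup Proportions of Winners

#### 3.4.1 Statement

Let $X_d=Y_d$, and let $L\subset\mathbb R^2$ be open and *decreasing*, meaning that lowering either coordinate of a point in $L$ keeps it in $L$. An example is $\{g(Y_0,Y_1)<c\}$ for any continuous nondecreasing $g$. Divide $L$ into winners and the rest,
$$
W=L\cap\{Y_1>Y_0\},\qquad N=L\cap\{Y_1\le Y_0\}.
$$
Both sets are nested. Indeed, the sections of $W$ at fixed $Y_1$ and those of $N$ at fixed $Y_0$ are lower intervals. Their sizes are therefore bounded by (2).

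**Theorem 3** (Bounds on subgroup proportions of winners). *Whenever $P(L)>0$,*
$$
\frac{\underline s(W)}{\underline s(W)+\overline s(N)}\le P(Y_1>Y_0\mid L)\le\frac{\overline s(W)}{\overline s(W)+\underline s(N)},
$$
*and both bounds are sharp, provided the denominators are positive. If the left denominator is zero, the SPW is one. If the right denominator is zero, the SPW is zero.*

Sharpness requires that the extreme size of $W$ be compatible with the opposite extreme for $N$. The proof represents the two sizes as two levels of the function $D$ for one auxiliary nested subgroup.

#### 3.4.2 Uniform Distribution Example

Return to Section 3.3.2 with $\delta=1/2$ and $k=1/4$, so that $L=\{Y_0+Y_1<7/4\}$. Indices for $W$ are $Y_0$ and $\min\{Y_1,7/4-Y_1\}$. Indices for $N$ are $-\min\{Y_0,7/4-Y_0\}$ and $-Y_1$. By (2),
$$
\tfrac14\le P(W)\le\tfrac78,\qquad 0\le P(N)\le\tfrac38.
$$
The sharp SPW bounds are $[2/5,\,1]$. Dividing the smallest mass of winners by the largest size of $L$ would give a lower bound of only $1/4$.

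#### 3.4.3 Joint Bounds across Ranks

Now take $X_0=U$ and $X_1=Y_1$, and let $\rho(u)=P(Y_1>Y_0\mid U=u)$. For measurable $A\subset(0,1)$, define
$$
\underline p(A)=\sup_z\{P(U\in A,\,Y_0\le z)-F_1(z)\},\qquad
\overline p(A)=\inf_z\{P(U\in A,\,Y_0<z)+1-F_1(z)\}.
$$
For $A=(a,b)$, these are Kaji and Cao's bounds on $P(U\in A,\,Y_1>Y_0)$, written in terms of outcomes instead of ranks.

**Theorem 4** (Joint bounds on proportions of winners).

*(i) The $L^1$ closure of the identified set of $\rho$ consists of the measurable functions $\rho:(0,1)\to[0,1]$ such that, for every $b\in(0,1)$,*
$$
\int_0^b\rho(u)\,du\ge b-F_1(Q_0(b)),\qquad\int_b^1\rho(u)\,du\le1-F_1(Q_0(b)).
$$

*(ii) For every integrable weight $w$, the sharp upper bound on $\mathbb E[w(U)\mathbf 1\{Y_1>Y_0\}]$ is*
$$
\int_0^\infty\big[\overline p(\{w>t\})-\underline p(\{w<-t\})\big]\,dt.
$$
*The sharp lower bound follows by applying this to $-w$.*

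*(iii) For any family of sets $A$ totally ordered by inclusion, a single joint distribution attains all the lower bounds $\underline p(A)$.*

Part (i), which is in the spirit of Artstein (1983), says that the two families of tail subgroups carry all the information about $\rho$. Kaji and Cao remark that their SPW bounds are usually not attained uniformly. Part (iii) shows that the lower bound is in fact attained for all $b$ at once when $a$ is fixed, and for all $a$ at once when $b$ is fixed.

## 4 Conclusion

Sharp bounds on subgroup treatment effects remain explicit when membership depends on both potential outcomes, as long as the subgroup is nested. The same argument yields uniformly sharp distribution bounds, SPW bounds for monotone definitions of poverty, and the joint identified set of the SPW across ranks. All of these use only the distribution of outcomes within each arm. We have not treated general nonlinear welfare functions of $Y_1-Y_0$ in nested subgroups, or the SPW in subgroups defined by a second outcome.

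## Appendix A. Proofs

We first construct indices. We then characterize the distributions a subgroup can have, and finally optimize over them.

**Lemma 1.** *Every nested subgroup has indices.*

*Proof.* Write $S_x=\{y:(x,y)\in S\}$ and $S^y=\{x:(x,y)\in S\}$. Let $a(x)=1-P_1(S_x)$, let $H$ be the cdf of $a(X_0)$, and set
$$
Z_0(x)=\tfrac12\{H(a(x)-)+H(a(x))\},\qquad Z_1(y)=P_0(S^y).
$$
By nestedness, $a(x')<a(x)$ implies $S_x\subset S_{x'}$. Hence
$$
(x,y)\in S\ \Rightarrow\ S^y\supset\{a<a(x)\},\qquad
(x,y)\notin S\ \Rightarrow\ S^y\subset\{a\le a(x)\}.\tag{9}
$$
This proves (1) at every $x$ such that $H$ is continuous at $a(x)$.

Now let $\alpha$ be an atom of $H$ and $K=\{a=\alpha\}$. The sections $S_x$, $x\in K$, are ordered and have equal measure. So each differs by a null set from a fixed one, say $B$.

Delete those $y\in B$ with $P_0(K\setminus S^y)>0$, which form a null set by Fubini's theorem. If some remaining $(x,y)\in K\times B$ lies outside $S$, nestedness gives $S^y\times S_x\subset S$. In that case also delete the null sets $K\setminus S^y$ and $B\setminus S_x$. Either way, we obtain $K\times B\subset S$. The same argument applied to $S^c$ gives $K\times B^c\subset S^c$ after further deletions.

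Together with (9), this yields $Z_1\ge H(\alpha)$ on $B$ and $Z_1\le H(\alpha-)$ on $B^c$. The value of $Z_0$ on $K$ lies strictly between these numbers. Thus (1) holds for $x\in K$, and this value is not an atom of $Z_1$. There are countably many such $\alpha$, and $Z_0$ has no other atoms. So the laws of $Z_0$ and $Z_1$ have no common atom. ∎

Fix indices for $S$. Each joint distribution induces the *subgroup measures*
$$
\mu=P(X_0\in\cdot\,,S),\qquad\nu=P(X_1\in\cdot\,,S).
$$
Let $\Theta$ be the set of pairs of measures $\mu\le P_0$ and $\nu\le P_1$ of equal mass such that, for every $z$,
$$
\nu(Z_1\le z)\le\mu(Z_0<z),\tag{10}
$$
$$
(P_0-\mu)(Z_0\le z)\le(P_1-\nu)(Z_1\le z).\tag{11}
$$

**Theorem 5** (Identified set of subgroup distributions). *The closure in total variation of the set of subgroup measures is $\Theta$.*

*Proof.* A member with $Z_1\le z$ has either $Z_0<z$ or $Z_0=Z_1=z$. The second event has probability zero within $S$, by the definition of indices. This gives (10). Every nonmember has $Z_1\le Z_0$, which gives (11). The set $\Theta$ is clearly closed.

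Conversely, take $(\mu,\nu)\in\Theta$ with mass $s$, and let $\varepsilon>0$. We couple $\mu$ with $\nu$, and $P_0-\mu$ with $P_1-\nu$. It suffices to couple the indices, since each $X_d$ can then be drawn from its conditional law given $Z_d$ under the relevant measure. A part with mass at most $\varepsilon$ is coupled arbitrarily.

Let $q_0,q_1$ be the quantile functions on $(0,s)$ of $Z_0$ under $\mu$ and of $Z_1$ under $\nu$. For $\varepsilon<u<s$, (10) gives
$$
\mu(Z_0<q_1(u))\ge u>u-\varepsilon,
$$
so $q_0(u-\varepsilon)<q_1(u)$. Match these two values, and couple the leftover mass $\varepsilon$ arbitrarily. All but at most $\varepsilon$ of this part lies in $S$.

Let $r_0,r_1$ be the corresponding quantile functions on $(0,1-s)$ for $P_0-\mu$ and $P_1-\nu$. By (11), $r_1\le r_0$. For $\varepsilon<u<1-s$, match $r_0(u)$ with $r_1(u-\varepsilon)$, and again couple the leftover arbitrarily. We have $r_1(u-\varepsilon)\le r_0(u)$. Equality forces both functions to equal the same constant on $[u-\varepsilon,u]$, and this constant is then a common atom. So all but at most $\varepsilon$ of this part lies outside $S$.

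The sum of the two couplings has marginals $P_0$ and $P_1$. Its subgroup measures are within $2\varepsilon$ of $\mu$ and $\nu$ in total variation. ∎

For measurable $A\subset\mathcal X_0$ and $B\subset\mathcal X_1$, define
$$
\begin{aligned}
v(A,B)=\inf_z\min\big\{&P_0(A,Z_0<z)+P_1(B^c,Z_1>z),\\
&1-P_0(A^c,Z_0\le z)-P_1(B,Z_1>z)\big\}.
\end{aligned}
$$

**Lemma 2.** *Every $(\mu,\nu)\in\Theta$ satisfies $\mu(A)-\nu(B)\le v(A,B)$. For any family of pairs $(A,B)$ totally ordered by componentwise inclusion, one element of $\Theta$ attains equality for the whole family.*

*Proof.* View $m=\mu-\nu$ as a signed measure on the disjoint union $E=\mathcal X_0\sqcup\mathcal X_1$. Put
$$
C_z=\{Z_0<z\}\sqcup\{Z_1\le z\},\qquad C_z'=\{Z_0\le z\}\sqcup\{Z_1\le z\}.
$$
Equal mass means $m(E)=0$, and (10) and (11) read
$$
m(C_z)\ge0,\qquad m(C_z')\ge P_0(Z_0\le z)-P_1(Z_1\le z).
$$
Add the trivial constraints $m(\emptyset)\ge0$ and $m(E)\ge0$, and write a generic constraint as $m(C)\ge\beta$. Since $C_z\subset C_z'\subset C_{z'}$ for $z<z'$, the constraint sets are totally ordered.

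*Step 1: the inequality.* For $T=A\sqcup B$ and any constraint $(C,\beta)$,
$$
m(T)=m(T\cap C)-m(T^c\cap C^c)-m(C)\le P_0(A\cap C)+P_1(B^c\cap C^c)-\beta.\tag{12}
$$
For $C_z$ and $C_z'$, the right side equals the first and the second expression in $v(A,B)$, respectively. For $\emptyset$ and $E$, it equals the limits of the first expression as $z\to-\infty$ and $z\to\infty$. Its infimum over all constraints is therefore $v(A,B)$.

*Step 2: finitely many sets.* Take $T_1\subset\dots\subset T_n$ from the family, and finitely many constraints including the two trivial ones. Together with $\mathcal X_0$ and $\mathcal X_1$, these sets partition $E$ into finitely many cells.

The conditions $0\le\mu\le P_0$ and $0\le\nu\le P_1$ allow exactly the cell masses $m(e)\in[0,P_0(e)]$ for $e\subset\mathcal X_0$ and $m(e)\in[-P_1(e),0]$ for $e\subset\mathcal X_1$. Maximize $\sum_jm(T_j)$ over these cell masses, subject to $m(E)=0$ and the chosen constraints. The feasible set is compact, and it is nonempty by Theorem 5. Let $m$ be a maximizer.

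Fix $j$. Let $\mathcal R$ be the set of cells in $T_j$ whose mass is below its upper limit. Let $\mathcal L$ be the set of cells outside $T_j$ whose mass is above its lower limit.

Moving a little mass from $e'\in\mathcal L$ to $e\in\mathcal R$ raises $m(T_j)$. It lowers no $m(T_i)$, because any $T_i$ containing $e'$ also contains $e$. By optimality the move must be infeasible. So some binding constraint has a set that contains $e'$ but not $e$.

Among the binding constraints, take one whose set $C^*$ is the smallest that contains every cell of $\mathcal L$. It exists because the constraint on $E$ binds. We claim that $C^*$ contains no cell of $\mathcal R$. If $\mathcal L$ is empty, then $C^*=\emptyset$. Otherwise, fix $e\in\mathcal R$ and consider the binding sets found above as $e'$ ranges over $\mathcal L$. They are totally ordered, so the largest contains all of $\mathcal L$ and excludes $e$. It contains $C^*$, which proves the claim.

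Thus the cells of $T_j\cap C^*$ are at their upper limits, the cells of $T_j^c\cap(C^*)^c$ are at their lower limits, and the constraint on $C^*$ binds. So (12) holds with equality for $C^*$. Writing $T_j=A_j\sqcup B_j$, we conclude that the same $m$ satisfies $m(T_j)\ge v(A_j,B_j)$ for every $j$.

*Step 3: compactness.* The pairs of densities $(d\mu/dP_0,\,d\nu/dP_1)$ with values in $[0,1]$ form a weak-star compact subset of $L^\infty(P_0)\times L^\infty(P_1)$. Each of the conditions $m(E)=0$, $m(C)\ge\beta$, and $m(A\sqcup B)\ge v(A,B)$, for $(A,B)$ in the family, defines a closed subset. By Step 2, any finitely many of these subsets intersect. Hence they all do. A point of the intersection lies in $\Theta$, and it attains equality by Step 1. ∎

**Proof of Theorem 2.** (i) By inspection,
$$
\overline D_0(t)=v(\{Y_0\le t\},\{Y_1\le t\}),\qquad
\underline D_0(t)=-v(\{Y_0>t\},\{Y_1>t\}).
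$$
Since $\mu$ and $\nu$ have equal mass,
$$
D(t)=\mu(Y_0\le t)-\nu(Y_1\le t)=-\{\mu(Y_0>t)-\nu(Y_1>t)\}.
$$
Each of the two families of pairs is totally ordered. Lemma 2 gives the inequalities and, for each bound, an element of $\Theta$ that attains it at every $t$. Theorem 5 approximates this element in total variation, hence uniformly in $t$.

(ii) Take $(x,y),(x',y')\in S$ with $(x,y'),(x',y)\notin S$. Let $P_0$ be uniform on $\{x,x'\}$ and $P_1$ uniform on $\{y,y'\}$. Put $Y_0=0$, $Y_1(y)=-1$, and $Y_1(y')=1$.

The joint distributions are indexed by $r\in[0,1]$, with mass $r/2$ on each of $(x,y)$ and $(x',y')$. Then $D=-r/2$ on $[-1,0)$, $D=r/2$ on $[0,1)$, and $D=0$ elsewhere. The pointwise upper bounds on the two intervals are $0$ and $1/2$. They are missed by $r/2$ and $(1-r)/2$, one of which is at least $1/4$. The pointwise bound integrates to $1/2$, whereas $\mathbb E[(Y_1-Y_0)\mathbf 1_S]=0$ for every $r$. ∎

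**Proof of Theorem 1.** Replacing $Y_0$ by $Y_0+\tau$ reduces (5) to the case $\tau=0$. For $(\mu,\nu)\in\Theta$, Fubini's theorem gives
$$
\int Y_1\,d\nu-\int Y_0\,d\mu=\int\{\mu(Y_0\le t)-\nu(Y_1\le t)\}\,dt.
$$
By the preceding proof, the maximum of this quantity over $\Theta$ is $\overline M(0)$ and the minimum is $\underline M(0)$. In particular, both integrals converge absolutely. The left side is continuous on $\Theta$ in total variation, because the densities are bounded by one and $Y_0,Y_1$ are integrable. Theorem 5 now gives (5) and its sharpness.

There is a joint distribution with $P(S)>0$ and STE greater than $\tau$ if and only if there is one with $\mathbb E[(Y_1-Y_0-\tau)\mathbf 1_S]>0$. By sharpness of (5), this holds if and only if $\overline M(\tau)>0$. This proves that the upper bound in (6) is valid and sharp. The lower bound is symmetric. The STE varies continuously along mixtures of two joint distributions with $P(S)>0$, so the intermediate values are attained.

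By sharpness of (5), $\overline M$ and $\underline M$ are envelopes of affine functions with slopes in $[-1,-\underline s(S)]$. If $\underline s(S)>0$, each is continuous and strictly decreasing and has exactly one zero.

For (8), let $e(s)$ be the supremum of $\mathbb E[(Y_1-Y_0)\mathbf 1_S]$ subject to $P(S)=s$. Mixing shows that $e$ is concave, and $\overline M(\tau)=\sup_s\{e(s)-\tau s\}$. At an interior $s$, the function $e$ has a supergradient, so $e(s)=\inf_\tau\{\overline M(\tau)+\tau s\}$. The lower bound is again symmetric. ∎

**Proof of Theorem 3.** The SPW equals $P(W)/\{P(W)+P(N)\}$. This gives the inequalities and the two degenerate cases.

For sharpness, let $\Lambda=\{z:(z,z)\in L\}$. Since $L$ is decreasing, $W\subset\{Y_0\in\Lambda\}$ and $N\subset\{Y_1\in\Lambda\}$. Define subsets of $\Lambda$ by
$$
I(x)=\{z\in\Lambda:(x,z)\notin N\},\qquad J(y)=\{z\le y:(z,y)\in L\},
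$$
and let
$$
T=\{(x,y):I(x)\cap J(y)\ne\emptyset\}.
$$
The set $T$ is the projection of a $\sigma$-compact subset of $\mathbb R^3$, so it is Borel. The sets $I(x)$ are upper intervals of $\Lambda$ and hence totally ordered. It follows that $T$ is nested.

If $y\in\Lambda$, then $J(y)=(-\infty,y]$. So $(x,y)\in T$ if and only if $y\in I(x)$, that is, $(x,y)\notin N$.

If $x\in\Lambda$, then $I(x)=\Lambda\cap(x,\infty)$. So $(x,y)\in T$ if and only if $(z,y)\in L$ for some $z\in(x,y]$. As $L$ is open and decreasing, this is equivalent to $(x,y)\in W$.

Consequently, under every joint distribution,
$$
P(W)=P(Y_0\in\Lambda,\,T),\qquad P(N)=P(Y_1\in\Lambda)-P(Y_1\in\Lambda,\,T).
$$
Apply Theorem 2(i) to the subgroup $T$ with the outcomes $-\mathbf 1\{Y_0\in\Lambda\}$ and $\mathbf 1\{Y_1\in\Lambda\}$. For these,
$$
D(-\tfrac12)=P(W),\qquad D(\tfrac12)=P(Y_1\in\Lambda)-P(N).
$$
The two values can approach their suprema together, and likewise their infima. Thus $(P(W),P(N))$ can approach both $(\overline s(W),\underline s(N))$ and $(\underline s(W),\overline s(N))$. ∎

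**Proof of Theorem 4.** Take $S=\{Y_0<Y_1\}$ and $Z_d=Y_d$.

(i) Nonwinners with $U\le b$ have $Y_1\le Q_0(b)$, and winners with $U\ge b$ have $Y_1>Q_0(b)$. This gives the two inequalities, which are preserved under $L^1$ limits.

Conversely, let $\rho$ satisfy them. Put $d\mu=\rho\,du$ and $s=\int\rho$. Let $\nu$ be the top mass $s$ of $P_1$, so that $\nu(Y_1\le z)=[F_1(z)-1+s]_+$. Conditions (10) and (11) become
$$
\mu(Y_0\ge z)\le\min\{s,1-F_1(z)\},\qquad (P_0-\mu)(Y_0\le z)\le\min\{1-s,F_1(z)\}.
$$
The first holds because $\int_b^1\rho\le1-F_1(z)$ for every $b$ with $Q_0(b)\ge z$. The second holds because $\int_0^b(1-\rho)\le F_1(z)$ for every $b$ with $Q_0(b)\le z$. Thus $(\mu,\nu)\in\Theta$, and Theorem 5 applies.

(ii) The definition of $v$ gives $v(A,\emptyset)=\overline p(A)$ and $v(A^c,\mathcal X_1)=-\underline p(A)$. Apply (5) with $\tau=0$ to the outcomes $-w(U)$ and $0$, keeping the same indices. The upper integrand is $\overline p(\{w\ge-t\})$ for $t<0$ and $-\underline p(\{w<-t\})$ for $t\ge0$. Replacing the weak inequality by a strict one affects only countably many $t$.

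(iii) Lemma 2, applied to the pairs $(A^c,\mathcal X_1)$, gives $(\mu,\nu)\in\Theta$ with $\mu(A)=\underline p(A)$ throughout the family. Couple $\mu$ with $\nu$ arbitrarily. Couple $P_0-\mu$ with $P_1-\nu$ by matching the quantiles of $Y_0$ and $Y_1$. By (11), the second part contains no winners, so
$$
P(U\in A,\,Y_1>Y_0)\le\mu(A)=\underline p(A).
$$
The reverse inequality holds for every joint distribution by Theorem 5 and Lemma 2. ∎
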